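# Withholding Labels from SVM: A Quadratic Gap Between Induction and Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dataset of radius $r$ and margin $\gamma$ has $O(K)$ leave-one-out mistake vectors and $O(K)$ pivotal vectors, where $K=r^2/\gamma^2$. Thus, for both the inductive and the transductive support vector machine, all but $O(K)$ labels can be withheld one at a time without causing a mistake. We ask how many labels must be protected so that the others can be withheld in any combination. In high dimension, the answer is $\Theta(K^2)$ for the inductive SVM and $\Theta(K)$ for the transductive SVM, with no logarithmic factors. More generally, in dimension $n$ and with weight $\lambda$ on the unlabeled points, it is $\Theta(\min\{n,K^2,K+K/\lambda\})$, with or without a bias term. In particular, every labeling of margin $\gamma$ is the unique maximum-margin extension of $O(r^2/\gamma^2)$ of its labels. The proof rests on a dimension-free net theorem that treats all scales with a single set of points.

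*Keywords:* Support vector machine; Transductive learning; Margin bound; Sample compression; Teaching dimension; Epsilon-net

## 1. Introduction

The leave-one-out analysis of the support vector machine shows that most labels are individually dispensable. Consider $m$ points in a ball of radius $r$ in $\mathbb R^n$, separable with margin $\gamma$, and put $K=r^2/\gamma^2$. If one label is withheld, the SVM fails to recover it for at most

$$O(\min\{n,K\}) \tag{1}$$

choices of that label. Vapnik and Chapelle [1] proved this for the inductive SVM. Hanneke and Kontorovich [2] gave a primal proof and extended it to the transductive SVM, which sees the unlabeled point and assigns the label that yields the larger margin. They call the exceptional points *leave-one-out mistake vectors* in the first case and *pivotal vectors* in the second. Their margin bounds for the two cases differ by a factor of 2.

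Labels that are individually dispensable need not be jointly dispensable. For instance, if every point is duplicated, there are no exceptional points at all. This suggests the following question. *How many labels must be protected so that the SVM makes no mistake, whichever subset of the other labels is withheld?*

Two upper bounds follow from known techniques. A minimal set of support vectors suffices, and has at most $n+1$ elements. Also, there are coresets of size $O(K/\epsilon)$ that determine the margin up to a factor $1-\epsilon$ [3, 4]. Taking $\epsilon$ of order $1/K$ pins down the hyperplane closely enough, and gives $O(K^2)$. The exceptional points in (1) force only $\Omega(\min\{n,K\})$.

**Main results.** We determine the answer up to constant factors. We work with the transductive SVM of [5, 6], which penalizes unlabeled points inside the margin with a weight $\lambda\in[0,\infty]$. The inductive SVM is the case $\lambda=0$, and the hard-margin transductive SVM is the case $\lambda=\infty$. In the worst case, the number of labels that must be protected is

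$$\Theta\left(\min\left\{n,\;K^2,\;K+\frac K\lambda\right\}\right). \tag{2}$$

The two algorithms, which (1) does not distinguish, are therefore quadratically far apart. Moreover, $O(K)$ protected labels make the transductive SVM return exactly the hyperplane that it would return with all the labels.

The question is related to stable sample compression [7], which asks for a subset such that deleting other points does not change the learned classifier. A stable scheme of size $K$ for the SVM was asserted in [8]. The recent proof of the optimal PAC margin bound in [9] avoids that assertion, and counts certain deletion sets instead. By (2), the inductive SVM can require order $K^2$ points even if only its predictions on the sample have to be preserved. Order $K$ becomes possible when the other points lose their labels but remain visible.

In the language of teaching, we seek teaching sets that survive the addition of correct examples, as in Goldman and Mathias [10]. For $\lambda=\infty$ these are preference-based teaching sets [11], with larger margins preferred. Earlier teaching bounds for the SVM [12] allow the teacher to synthesize examples and do not require success on supersets. Section 6 compares our main tool with known results on nets and sparsifiers.

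## 2. Definitions and Notation

We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. Vectors are in boldface. For $\boldsymbol\alpha\in\mathbb R_+^m$ and $A\subseteq[m]$, put $\alpha(A)=\sum_{i\in A}\alpha_i$ and $\operatorname{supp}(\boldsymbol\alpha)=\{i:\alpha_i>0\}$. The symbols $C,C_1,C_2$ denote universal constants.

Following [2], a parameter $c\in\{0,1\}$ selects the homogeneous case ($c=0$, where we fix $b=0$) or the non-homogeneous case ($c=1$). A pair $(\mathbf w,b)$ has the score function $\psi(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+cb$. It *errs* on $(\mathbf x,y)$ if $y\psi(\mathbf x)\le0$.

A *dataset* $\mathcal D$ is a sequence of pairs $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]$, on which some $(\mathbf w,b)$ makes no error. When $c=1$, we assume that both labels occur. We rescale so that $\|\mathbf x_i\|\le1$.

The max-margin hyperplane $(\hat{\mathbf w},\hat b)$ minimizes $\|\mathbf w\|$ subject to the *margin constraints* $y_i\psi(\mathbf x_i)\ge1$, $i\in[m]$. Its score function is $\hat\psi$, and its margin is $\gamma=1/\|\hat{\mathbf w}\|$. Throughout,

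$$K=\|\hat{\mathbf w}\|^2=1/\gamma^2\ge1 .$$

### 2.1. Withheld Labels

**Definition 1** (SVM with Withheld Labels). For $\lambda\in[0,\infty]$ and $B\subseteq[m]$, let $P_\lambda(B)$ be the problem

$$\text{minimize}\quad\frac12\|\mathbf w\|^2+\lambda\sum_{i\in B}\bigl(1-|\psi(\mathbf x_i)|\bigr)_+\qquad\text{subject to}\quad y_i\psi(\mathbf x_i)\ge1\quad(i\notin B),$$

with the convention $\infty\cdot0=0$.

This problem does not involve the labels in $B$. The pair $(\hat{\mathbf w},\hat b)$ is feasible and has value $K/2$. A solution always exists, because the objective is lower semicontinuous and we may restrict to $\|\mathbf w\|\le\sqrt K$ and $|b|\le\sqrt K+1$.

**Definition 2** (Harmful and Protecting Sets). A set $B\subseteq[m]$ is *harmful* if some solution of $P_\lambda(B)$ errs on some point of $\mathcal D$. A set $S\subseteq[m]$ is *protecting* if it intersects every harmful set. The smallest size of a protecting set is $\tau_\lambda(\mathcal D)$.

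The harmful singletons are the leave-one-out mistake indices of [2] when $\lambda=0$, and the pivotal indices when $\lambda=\infty$.

## 3. Main Results

All results hold for both values of $c$. We read $K/0$ as $\infty$ and $K/\infty$ as $0$.

**Theorem 3.** *Let $n\ge2$, $\kappa\ge1$ and $\lambda\in[0,\infty]$. The maximum of $\tau_\lambda(\mathcal D)$ over datasets in $\mathbb R^n$ with $K\le\kappa$ is within universal constant factors of*

$$\min\{n,\ \kappa^2,\ \kappa+\kappa/\lambda\}.$$

The upper bound combines Theorems 4 and 6 below. The lower bound is proved in Appendix B.

### 3.1. Inductive SVM

The first bound is the one supplied by support vectors and coresets. We include it for completeness.

**Theorem 4.** *For every dataset and every $\lambda$, we have $\tau_\lambda(\mathcal D)\le\min\{n+c,\ 16K^2+2\}$.*

The quadratic term cannot be improved for the inductive SVM, or when $\lambda$ is small.

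**Theorem 5.** *Let $\kappa\ge1$, let $N$ be a power of two with $\kappa\le N\le\kappa^2/5000$, and let $0\le\lambda\le\kappa/(10N)$. There is a dataset of $4N-2$ points in $\mathbb R^{N+1}$, with $K\le\kappa$, that has the following property. For every $S$ with $|S|\le N/48$, there is a set $B$ disjoint from $S$ such that every solution of $P_\lambda(B)$ errs on some point of the dataset.*

**Remark.** One could apply the one-point transductive SVM of [2] to each withheld point separately, ignoring the other withheld points. Appendix B shows that this rule also needs $\Omega(K^2)$ protected labels. The gain below comes from labeling the points jointly.

### 3.2. Transductive SVM

**Theorem 6.** *For every dataset and every $\lambda\in(0,\infty]$, there is a set $S\subseteq[m]$ with*

$$|S|\le CK+2K/\lambda$$

*such that, for every $B$ disjoint from $S$, the unique solution of $P_\lambda(B)$ is $(\hat{\mathbf w},\hat b)$.*

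Taking $\lambda=\infty$ and $B=[m]\setminus S$ gives a purely geometric statement.

**Corollary 7.** *Every dataset contains at most $C/\gamma^2$ points with the following property. Any other labeling of $\mathbf x_1,\dots,\mathbf x_m$ that agrees with the given one on these points is either inseparable or has margin strictly smaller than $\gamma$.*

Neither statement depends on the dimension, so both apply to kernel SVMs. Our constant $C$ is very large, and we do not know whether $S$ can be found in polynomial time.

Finally, the counting argument behind (1) extends from single points to disjoint sets. It gives the same bound for every $\lambda$, so it cannot detect the gap in Theorem 3.

**Proposition 8.** *For every $\lambda$, a dataset has at most $(2+6c)K$ pairwise disjoint harmful sets.*

## 4. Lagrange Multipliers and Primal Inequalities

We use the standard optimality conditions. They appear, in a different normalization, in [2, Lemmas 7, 17 and 18].

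**Lemma 9.** *There is an $\boldsymbol\alpha\in\mathbb R_+^m$ with $|\operatorname{supp}(\boldsymbol\alpha)|\le n+c$ such that*

$$\hat{\mathbf w}=\sum_i\alpha_iy_i\mathbf x_i,\qquad c\sum_i\alpha_iy_i=0,\qquad\sum_i\alpha_i=K,$$

*and $y_i\hat\psi(\mathbf x_i)=1$ for all $i\in\operatorname{supp}(\boldsymbol\alpha)$.*

Fix such an $\boldsymbol\alpha$. When $c=1$, each class has $\alpha$-mass $K/2$. Call a set of indices *anchored* if $c=0$, or if it contains an element of $\operatorname{supp}(\boldsymbol\alpha)$ from each class. To any pair $(\mathbf w,b)$ we associate

$$\mathbf u=\hat{\mathbf w}-\mathbf w,\qquad\beta=\hat b-b,\qquad f_i=y_i(\langle\mathbf u,\mathbf x_i\rangle+c\beta).$$

Thus $f_i$ is the amount by which the signed score of the $i$th point has dropped.

**Lemma 10.** *For any $(\mathbf w,b)$, the following hold.*

*(i) $\sum_i\alpha_if_i=\langle\hat{\mathbf w},\mathbf u\rangle=\frac12\|\mathbf u\|^2+\frac12(K-\|\mathbf w\|^2)$.*

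*(ii) $y_i\psi(\mathbf x_i)\ge1-f_i$ for all $i$, with equality on $\operatorname{supp}(\boldsymbol\alpha)$. In particular, $f_i\le0$ if $i\in\operatorname{supp}(\boldsymbol\alpha)$ and the $i$th margin constraint holds.*

*(iii) If the margin constraints hold on an anchored set, then $|\beta|\le c\|\mathbf u\|$, and $|f_i|\le(1+c)\|\mathbf u\|$ for all $i$.*

*Proof.* Parts (i) and (ii) follow from Lemma 9 and the expansion of $\|\hat{\mathbf w}-\mathbf u\|^2$. Part (iii) is immediate for $c=0$. For $c=1$, part (ii) gives indices $j,j'$ with $y_j=1$, $y_{j'}=-1$ and $f_j,f_{j'}\le0$. Then $-\langle\mathbf u,\mathbf x_{j'}\rangle\le\beta\le-\langle\mathbf u,\mathbf x_j\rangle$, so $|\beta|\le\|\mathbf u\|$. □

The next proof is the argument of [2], applied to sets.

*Proof of Proposition 8.* It suffices to show that every harmful $B$ has $\alpha(B)\ge1/(2+6c)$. If $[m]\setminus B$ is not anchored, then $\alpha(B)\ge K/2\ge1/2$. Otherwise, take a solution of $P_\lambda(B)$ that errs. It has some $f_i\ge1$, so $\|\mathbf u\|\ge1/(1+c)$. Since $\|\mathbf w\|^2\le K$, Lemma 10 gives

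$$\tfrac12\|\mathbf u\|^2\le\sum_{i\in B}\alpha_if_i\le(1+c)\,\alpha(B)\|\mathbf u\|.$$

Hence $\alpha(B)\ge1/(2(1+c)^2)=1/(2+6c)$. □

## 5. Inductive SVM Upper Bound

*Proof of Theorem 4.* We give two anchored sets $S\subseteq\operatorname{supp}(\boldsymbol\alpha)$. In each case, let $(\mathbf w,b)$ solve $P_\lambda(B)$ for some $B$ disjoint from $S$. Then $f_i\le0$ on $S$, and $\frac12\|\mathbf u\|^2\le\sum_i\alpha_if_i=\langle\hat{\mathbf w},\mathbf u\rangle$.

First take $S=\operatorname{supp}(\boldsymbol\alpha)$. Then $\mathbf u=\mathbf 0$, and $\beta=0$ by Lemma 10(iii). Thus $\tau_\lambda(\mathcal D)\le n+c$.

The second set comes from Maurey's sampling argument [13]. Let $s$ be the smallest even integer exceeding $16K^2$. Draw $i_1,\dots,i_s$ independently, with probabilities proportional to $\alpha_i$. When $c=1$, draw half of them from each class. The vector $\tilde{\mathbf w}=\frac Ks\sum_ty_{i_t}\mathbf x_{i_t}$ has mean $\hat{\mathbf w}$ and satisfies $\mathbb E\|\tilde{\mathbf w}-\hat{\mathbf w}\|^2\le K^2/s$. Fix an outcome with $\|\tilde{\mathbf w}-\hat{\mathbf w}\|<1/4$, and put $S=\{i_1,\dots,i_s\}$.

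We have $\langle\tilde{\mathbf w},\mathbf u\rangle=\frac Ks\sum_tf_{i_t}\le0$, and therefore $\frac12\|\mathbf u\|^2\le\langle\hat{\mathbf w}-\tilde{\mathbf w},\mathbf u\rangle$. It follows that $\|\mathbf u\|<1/2$. By Lemma 10, every $f_i$ is less than $1$, so $(\mathbf w,b)$ makes no error. □

## 6. Transductive SVM Upper Bound

We first describe the approach and compare it with earlier work. An inductive solution can move far from $\hat{\mathbf w}$ by lowering the scores of many support vectors slightly. A hard-margin transductive solution cannot do this, because a support vector whose score drops must cross the entire margin. By Lemma 10(i), these large drops then carry enough mass to pay for both $\|\mathbf u\|^2$ and $\sum_i\alpha_i|f_i|$. We need $O(K)$ points that detect every such pattern of large drops.

This is a problem about nets. Classical $\epsilon$-nets [14] are random samples and lose a logarithmic factor. A single random sample loses this factor here too, since on orthonormal data it must collect every point.

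Alon, Hanneke, Moran and Waknine [15, Theorem 2.1] state a bound of order $1/(\epsilon\eta^2)$ for nets that meet the $\eta$-enlargement of each halfspace of measure $\epsilon$. That bound concerns one pair $(\epsilon,\eta)$. Our problem involves all pairs with $\epsilon\eta^2$ of order $1/K$, and a union over these scales would cost a factor $\log K$. The sparsifiers of [16, 17] have no logarithmic loss, but their size is linear in the dimension.

The theorem below uses none of these results. It covers all scales with one set, at the price of an $\ell_1$ term, which Lemma 10(i) controls in our application.

### 6.1. A Net for All Scales

In this subsection, $\mathbf z_1,\dots,\mathbf z_m$ are arbitrary vectors in the unit ball of a Euclidean space. The vector $\boldsymbol\alpha\in\mathbb R_+^m$ is also arbitrary, with total mass $W=\alpha([m])$. Define

$$H(\mathbf v)=\{i:\langle\mathbf v,\mathbf z_i\rangle\ge1\},\qquad Q_{\boldsymbol\alpha}(\mathbf v)=\|\mathbf v\|^2+\sum_i\alpha_i|\langle\mathbf v,\mathbf z_i\rangle|,$$

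$$\mathcal C(S)=\{\mathbf v:\langle\mathbf v,\mathbf z_i\rangle\le0\text{ for all }i\in S\}.$$

**Theorem 11.** *For every $\eta\in(0,1]$, there is a set $S\subseteq\operatorname{supp}(\boldsymbol\alpha)$ with $|S|\le C_2\eta^{-9}W$ such that*

$$\sum_{i\in H(\mathbf v)}\alpha_i\langle\mathbf v,\mathbf z_i\rangle\le\eta\,Q_{\boldsymbol\alpha}(\mathbf v)\qquad\text{for all }\mathbf v\in\mathcal C(S).$$

The main step shows that the failures of a sample of size $O(W)$ can be confined to half of the mass. If they were more widespread, a random sum of them would reveal a deviation of constant size between the sample and $\boldsymbol\alpha/W$. Deviations of constant size can be excluded without a logarithmic factor.

**Lemma 12.** *For every $\epsilon\in(0,1]$, there are sets $S\subseteq\operatorname{supp}(\boldsymbol\alpha)$ and $U\subseteq[m]$, with $|S|\le2^{76}\epsilon^{-9}W$ and $\alpha(U)\le W/2$, such that*

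$$\alpha(H(\mathbf v)\setminus U)\le\epsilon\,Q_{\boldsymbol\alpha}(\mathbf v)\qquad\text{for all }\mathbf v\in\mathcal C(S). \tag{3}$$

*Proof.* If $W\le\epsilon$, take $S=U=\emptyset$. This works because $H(\mathbf v)\neq\emptyset$ implies $\|\mathbf v\|\ge1$. Assume now that $W>\epsilon$, and put

$$\boldsymbol\mu=\frac{\boldsymbol\alpha}W,\qquad\rho=\sqrt{\frac W\epsilon},\qquad L=\frac4\epsilon,\qquad p=\frac1{2^{18}L^4},\qquad s=\left\lceil\frac{2^{23}\rho^2}{p^2}\right\rceil\le\frac{2^{76}W}{\epsilon^9}.$$

Let $\phi(t)=\min\{1,(4t-1)_+\}$, so that $\phi(t)=0$ for $t\le1/4$ and $\phi(t)=1$ for $t\ge1/2$. Write $g_{\mathbf v,\mathbf v'}(i)=\phi(\langle\mathbf v,\mathbf z_i\rangle)\cos\langle\mathbf v',\mathbf z_i\rangle$. Lemma 14 in Appendix A provides $i_1,\dots,i_s\in\operatorname{supp}(\boldsymbol\alpha)$ such that, for all $\mathbf v,\mathbf v'$,

$$\sum_i\mu_i\,g_{\mathbf v,\mathbf v'}(i)-\frac1s\sum_{t=1}^sg_{\mathbf v,\mathbf v'}(i_t)\le\frac{34\rho}{\sqrt s}\left(1+\frac{4(\|\mathbf v\|^2+\|\mathbf v'\|^2)}{\rho^2}\right). \tag{4}$$

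Let $S=\{i_1,\dots,i_s\}$.

*Construction of $U$.* Start with $U=\emptyset$. While some $\mathbf v\in\mathcal C(S)$ violates (3), record it and replace $U$ by $U\cup H(\mathbf v)$. Each step enlarges $U$, so the process stops, and then (3) holds. Let $\mathbf v_1,\dots,\mathbf v_M$ be the recorded vectors. The $j$th step increased $\alpha(U)$ by more than $\epsilon Q_{\boldsymbol\alpha}(\mathbf v_j)$, so $\sum_jQ_{\boldsymbol\alpha}(\mathbf v_j)\le W/\epsilon$. Writing $a_{ij}=\langle\mathbf v_j,\mathbf z_i\rangle$, we obtain

$$\sum_j\|\mathbf v_j\|^2\le\rho^2,\qquad\sum_i\mu_i\sum_j|a_{ij}|\le\frac L4. \tag{5}$$

It remains to bound $\alpha(U)$. Suppose, for a contradiction, that $\mu(U)>1/2$.

*A test function.* Let $\delta_1,\dots,\delta_M$ be Bernoulli variables with mean $p$, and let $\xi_1,\dots,\xi_M$ be standard Gaussians, all independent. Define

$$\mathbf V=\sum_j(\delta_j-p)\mathbf v_j,\qquad\mathbf V'=\frac1L\sum_j\xi_j\mathbf v_j,\qquad\sigma_i^2=\sum_ja_{ij}^2 .$$

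By independence and the formula for the Gaussian characteristic function,

$$T(i):=\mathbb E\,g_{\mathbf V,\mathbf V'}(i)=e^{-\sigma_i^2/(2L^2)}\;\mathbb E\,\phi(\langle\mathbf V,\mathbf z_i\rangle)\ge0 .$$

The coefficients in both sums are centered, so (5) gives $\mathbb E(\|\mathbf V\|^2+\|\mathbf V'\|^2)\le(p+L^{-2})\rho^2\le\rho^2/4$. Substituting $(\mathbf V,\mathbf V')$ into (4) and taking expectations, we get

$$\sum_i\mu_iT(i)-\frac1s\sum_{t=1}^sT(i_t)\le\frac{68\rho}{\sqrt s}<\frac p{32}. \tag{6}$$

*The function $T$ is small on $S$.* Let $i\in S$, so that $a_{ij}\le0$ for all $j$. If $\sigma_i=0$, then $T(i)=0$. Suppose $\sigma_i>0$. For $a\le0$ and $\theta>0$,

$$\mathbb E\,e^{\theta(\delta_j-p)a}\le\exp\bigl(p(e^{\theta a}-1-\theta a)\bigr)\le\exp(p\theta^2a^2/2).$$

The Chernoff bound therefore gives $\mathbb P(\langle\mathbf V,\mathbf z_i\rangle>1/4)\le\exp(-1/(32p\sigma_i^2))$. By the arithmetic-geometric mean inequality and the bound $e^{-x}\le24/x^4$,

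$$T(i)\le\exp\left(-\frac1{32p\sigma_i^2}-\frac{\sigma_i^2}{2L^2}\right)\le\exp\left(-\frac1{4L\sqrt p}\right)=e^{-128L}\le\frac p{32}. \tag{7}$$

*The function $T$ is large on average.* Let $U'=\{i\in U:\sum_j|a_{ij}|\le L\}$. By (5) and Markov's inequality, $\mu(U')\ge1/4$. Fix $i\in U'$. Then $\sigma_i\le L$, and some $j$ has $a_{ij}\ge1$.

With probability $p$ we have $\delta_j=1$, and then $(\delta_j-p)a_{ij}\ge3/4$. The sum $\sum_{k\ne j}(\delta_k-p)a_{ik}$ is independent of $\delta_j$, has mean zero, and has variance at most $pL^2$. By Chebyshev's inequality, it is at least $-1/4$ with probability at least $1-16pL^2\ge1/2$. Hence $\mathbb P(\langle\mathbf V,\mathbf z_i\rangle\ge1/2)\ge p/2$, and $T(i)\ge e^{-1/2}p/2\ge p/4$.

Since $T\ge0$ everywhere, $\sum_i\mu_iT(i)\ge p/16$. Together with (7), this contradicts (6). □

We now remove the exceptional set by sampling from it again. Repairing a first sample with further samples is a familiar device in computational geometry [18].

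**Lemma 13.** *For every $\epsilon\in(0,1]$, there is a set $S\subseteq\operatorname{supp}(\boldsymbol\alpha)$ with $|S|\le C_1\epsilon^{-9}W$ such that $\alpha(H(\mathbf v))\le\epsilon Q_{\boldsymbol\alpha}(\mathbf v)$ for all $\mathbf v\in\mathcal C(S)$.*

*Proof.* Put $\boldsymbol\alpha^{(1)}=\boldsymbol\alpha$. For $k\ge1$, apply Lemma 12 to $\boldsymbol\alpha^{(k)}$ with $\epsilon_k=\epsilon/(k(k+1))$, obtaining $S_k$ and $U_k$. Let $\boldsymbol\alpha^{(k+1)}$ equal $\boldsymbol\alpha^{(k)}$ on $U_k$ and zero elsewhere. The mass of $\boldsymbol\alpha^{(k)}$ is at most $2^{1-k}W$, and its nonzero entries are entries of $\boldsymbol\alpha$, so it vanishes for large $k$.

The set $S=\bigcup_kS_k$ satisfies

$$|S|\le2^{76}\epsilon^{-9}W\sum_{k\ge1}(k(k+1))^92^{1-k}=C_1\epsilon^{-9}W .$$

For $\mathbf v\in\mathcal C(S)$, we have

$$\alpha(H(\mathbf v))=\sum_k\alpha^{(k)}(H(\mathbf v)\setminus U_k)\le\sum_k\epsilon_kQ_{\boldsymbol\alpha^{(k)}}(\mathbf v)\le\epsilon Q_{\boldsymbol\alpha}(\mathbf v).\qquad\square$$

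*Proof of Theorem 11.* For $j\ge1$, put $h_j=2^{j-1}$ and $\epsilon_j=\eta/(2j(j+1))$. Apply Lemma 13 to the weights $\boldsymbol\alpha/h_j$ with parameter $\epsilon_j$, obtaining $S_j$. The set $S=\bigcup_jS_j$ has size at most $C_1W\sum_j\epsilon_j^{-9}/h_j=C_2\eta^{-9}W$.

Let $\mathbf v\in\mathcal C(S)$. Then $\mathbf v/h_j\in\mathcal C(S_j)$, and $Q_{\boldsymbol\alpha/h_j}(\mathbf v/h_j)=Q_{\boldsymbol\alpha}(\mathbf v)/h_j^2$. The conclusion of Lemma 13 therefore reads

$$h_j\,\alpha(\{i:\langle\mathbf v,\mathbf z_i\rangle\ge h_j\})\le\epsilon_jQ_{\boldsymbol\alpha}(\mathbf v).$$

Every $t\ge1$ satisfies $t\le2\sum_{j:h_j\le t}h_j$. Summing over $j$ and using $2\sum_j\epsilon_j=\eta$ completes the proof. □

### 6.2. Proof of the Transductive Bound

*Proof of Theorem 6.* Let $\boldsymbol\alpha$ be as in Lemma 9, and put $\mathbf z_i=y_i(\mathbf x_i,c)/\sqrt2\in\mathbb R^{n+1}$. Let $S$ be the union of three sets:

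- the set $S_0$ given by Theorem 11 with $\eta=1/10$;
- the set $\{i:\alpha_i>\lambda/2\}$;
- an anchored set of size at most two.

Since $W=K\ge1$, we have $|S|\le CK+2K/\lambda$.

Let $B$ be disjoint from $S$, and let $(\mathbf w,b)$ solve $P_\lambda(B)$. Its value is at most $K/2$, so Lemma 10(i) gives

$$\frac12\|\mathbf u\|^2+\lambda\sum_{i\in B}\bigl(1-|\psi(\mathbf x_i)|\bigr)_+\le\sum_i\alpha_if_i. \tag{8}$$

Consider $i\in\operatorname{supp}(\boldsymbol\alpha)$ with $0<f_i<1$. By Lemma 10(ii), the $i$th margin constraint fails and $1-|\psi(\mathbf x_i)|=f_i$. Thus $i\in B$, and in particular $\alpha_i\le\lambda/2$. This index contributes at least $2\alpha_if_i$ to the left side of (8). Rearranging (8), we obtain

$$\frac12\|\mathbf u\|^2+\sum_{i:f_i<1}\alpha_i|f_i|\le\Gamma,\qquad\text{where }\Gamma=\sum_{i:f_i\ge1}\alpha_if_i. \tag{9}$$

Put $\mathbf v=\sqrt2(\mathbf u,\beta)$. Then $\langle\mathbf v,\mathbf z_i\rangle=f_i$. Lemma 10(ii) gives $\mathbf v\in\mathcal C(S_0)$, and Lemma 10(iii) gives $\|\mathbf v\|^2\le4\|\mathbf u\|^2$. By (9),

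$$Q_{\boldsymbol\alpha}(\mathbf v)\le4\|\mathbf u\|^2+\sum_{i:f_i<1}\alpha_i|f_i|+\Gamma\le9\Gamma .$$

Theorem 11 now yields $\Gamma\le\frac9{10}\Gamma$, so $\Gamma=0$. Hence $\mathbf u=\mathbf 0$ by (9), and $\beta=0$ by Lemma 10(iii). □

## Appendix A. A Technical Lemma

We use Maurer's contraction inequality [19] in the following form. Let $\Psi:\mathbb R^2\to\mathbb R$ be $\Lambda$-Lipschitz in the Euclidean norm, let $\mathcal A$ be a bounded set of sequences $(a_t,a'_t)_{t\le s}$, and let $\varepsilon_t,\varepsilon'_t$ be independent uniform signs. Then

$$\mathbb E\sup_{\mathcal A}\sum_t\varepsilon_t\Psi(a_t,a'_t)\le\sqrt2\,\Lambda\;\mathbb E\sup_{\mathcal A}\sum_t(\varepsilon_ta_t+\varepsilon'_ta'_t).$$

**Lemma 14.** *For every probability vector $\boldsymbol\mu$ on $[m]$, every $s\in\mathbb N$ and every $\rho>0$, there are $i_1,\dots,i_s\in\operatorname{supp}(\boldsymbol\mu)$ such that (4) holds for all $\mathbf v,\mathbf v'$.*

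*Proof.* Draw $i_1,\dots,i_s$ independently from $\boldsymbol\mu$. Let $D(R)$ be the supremum of the left side of (4) over $\|\mathbf v\|^2+\|\mathbf v'\|^2\le R^2$. Taking $\mathbf v=\mathbf 0$ shows that $D(R)\ge0$.

The map $(a,a')\mapsto\phi(a)\cos a'$ is $\sqrt{17}$-Lipschitz. Symmetrization, contraction and the Cauchy–Schwarz inequality give

$$\mathbb E D(R)\le\frac{2\sqrt{34}\,R}s\;\mathbb E\left(\Big\|\sum_t\varepsilon_t\mathbf z_{i_t}\Big\|^2+\Big\|\sum_t\varepsilon'_t\mathbf z_{i_t}\Big\|^2\right)^{1/2}\le\frac{2\sqrt{68}\,R}{\sqrt s}\le\frac{17R}{\sqrt s}.$$

Hence some outcome satisfies $\sum_{k\ge0}4^{-k}D(2^k\rho)\le34\rho/\sqrt s$. Fix this outcome.

Given $\mathbf v,\mathbf v'$, put $R^2=\|\mathbf v\|^2+\|\mathbf v'\|^2$, and let $k\ge0$ be the least integer with $R\le2^k\rho$. The left side of (4) is at most $D(2^k\rho)\le4^k\cdot34\rho/\sqrt s$. By the choice of $k$, we have $4^k\le1+4R^2/\rho^2$. □

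## Appendix B. Lower Bounds

The first example is the usual orthonormal one.

**Lemma 15.** *For all $n$, $\kappa\ge1$ and $\lambda$, some dataset in $\mathbb R^n$ with $K\le\kappa$ has $\tau_\lambda(\mathcal D)\ge\min\{n,\lfloor\kappa\rfloor\}$.*

*Proof.* Let $k=\min\{n,\lfloor\kappa\rfloor\}$, and take the examples $(\mathbf e_i,1)$ and $(-\mathbf e_i,-1)$ for $i\in[k]$. Then $K=k$. Let $B_i$ consist of the two points $\pm\mathbf e_i$. Negating $w_i$ exchanges the scores of these two points and preserves all other scores, so it maps solutions of $P_\lambda(B_i)$ to solutions. A solution and its image cannot both be correct on $B_i$. Hence $B_1,\dots,B_k$ are disjoint harmful sets. □

The second example has many points of small weight. Withholding a suitable half of them tilts the hyperplane along one row of a Hadamard matrix. Each such row has its own probe point, which that tilt causes to be misclassified.

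*Proof of Theorem 5.* Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$. Let $\mathbf h_1,\dots,\mathbf h_{N-1}\in\{-1,1\}^N$ be the nonconstant rows of the Sylvester–Hadamard matrix, placed in coordinates $1,\dots,N$. These rows are pairwise orthogonal, and each sums to zero. Define

$$\mathbf a_i=\frac{\mathbf e_0}{\sqrt\kappa}+\frac{\mathbf e_i}2\quad(i\in[N]),\qquad\mathbf q_k=\frac{4\mathbf e_0}{\sqrt\kappa}+\frac{48\,\mathbf h_k}\kappa\quad(k\in[N-1]).$$

The dataset consists of these points with label $1$ and their negatives with label $-1$.

The hypotheses imply $\kappa\ge5000$. Thus $\|\mathbf a_i\|\le1$ and $\|\mathbf q_k\|^2=16/\kappa+2304N/\kappa^2\le1$. The pair $(\sqrt\kappa\,\mathbf e_0,0)$ satisfies all margin constraints, so $K\le\kappa$.

Let $|S|\le N/48$. Choose $k$ such that neither of $\pm\mathbf q_k$ is in $S$, and put

$$A=\{i\in[N]:h_{ki}=1\text{ and neither of }\pm\mathbf a_i\text{ is in }S\}.$$

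Then $23N/48\le|A|\le N/2$. For $l\ne k$, the entries of $\mathbf h_l$ sum to zero over $\{i:h_{ki}=1\}$, and $A$ omits at most $N/48$ elements of that set. Hence

$$\sum_{i\in A}h_{ki}\ge\frac{23N}{48},\qquad\Big|\sum_{i\in A}h_{li}\Big|\le\frac N{48}\quad(l\ne k). \tag{10}$$

Let $B$ consist of $\pm\mathbf q_k$ and the points $\pm\mathbf a_i$ with $i\in A$. It is disjoint from $S$.

*A candidate solution.* Put

$$\theta=\frac{\kappa-2\lambda|A|}{N-|A|+\kappa/4},\qquad\theta_i=\begin{cases}2\lambda,&i\in A,\\ \theta,&i\notin A,\end{cases}\qquad\mathbf w^\circ=\sum_{i=1}^N\theta_i\mathbf a_i .$$

The numerator of $\theta$ lies in $[0.9\kappa,\kappa]$, and the denominator lies in $[N/2,5N/4]$. So $0.72\,\kappa/N\le\theta\le2\kappa/N\le2$. The definition of $\theta$ and the bound $2\lambda\le\kappa/(5N)$ now give

$$t:=\frac1\kappa\sum_i\theta_i=1-\frac\theta4\in\left[\frac12,1\right],\qquad\Delta:=\theta-2\lambda\in\left[\frac\kappa{2N},\frac{2\kappa}N\right].$$

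We have $\langle\mathbf w^\circ,\mathbf a_i\rangle=t+\theta_i/4$. This equals $1$ for $i\notin A$, and is less than $1$ for $i\in A$. Since each $\mathbf h_l$ sums to zero,

$$\langle\mathbf w^\circ,\mathbf q_l\rangle=4t-\frac{24\Delta}\kappa\sum_{i\in A}h_{li}.$$

By (10), it follows that

$$\langle\mathbf w^\circ,\mathbf q_k\rangle\le4-\frac{23}4<-1,\qquad\langle\mathbf w^\circ,\mathbf q_l\rangle\ge2-1=1\quad(l\ne k). \tag{11}$$

Thus $(\mathbf w^\circ,0)$ is feasible for $P_\lambda(B)$, and it pays no penalty at $\pm\mathbf q_k$. Its value is at most $G(\mathbf w^\circ)$, where

$$G(\mathbf w)=\frac12\|\mathbf w\|^2+\sum_{i=1}^N\theta_i(1-\langle\mathbf w,\mathbf a_i\rangle).$$

Completing the square shows that $G(\mathbf w)=G(\mathbf w^\circ)+\frac12\|\mathbf w-\mathbf w^\circ\|^2$.

*Every error-free pair is worse.* Let $(\mathbf w,b)$ be feasible for $P_\lambda(B)$ and make no error on the dataset. For $i\notin A$, adding the constraints at $\pm\mathbf a_i$ gives $\langle\mathbf w,\mathbf a_i\rangle\ge1$. For $i\in A$, the scores at $\pm\mathbf a_i$ have the correct signs, so the two penalties sum to at least $2\lambda(1-\langle\mathbf w,\mathbf a_i\rangle)$. The value of $(\mathbf w,b)$ is therefore at least $G(\mathbf w)$.

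Correctness at $\pm\mathbf q_k$ implies $\langle\mathbf w,\mathbf q_k\rangle>0$, so $\mathbf w\ne\mathbf w^\circ$ by (11). Hence $G(\mathbf w)>G(\mathbf w^\circ)$, and $(\mathbf w,b)$ is not a solution. □

**Remark.** When $\lambda=0$, every feasible pair has value at least $G(\mathbf w)$, and the constraints at $\pm\mathbf a_i$, $i\notin A$, force $b=0$ if $\mathbf w=\mathbf w^\circ$. So $(\mathbf w^\circ,0)$ is the unique max-margin hyperplane of the retained points. By (11), adding $(\mathbf q_k,-1)$ to these points leaves the margin unchanged, whereas adding $(\mathbf q_k,1)$ strictly decreases it. The one-point transductive SVM therefore also errs on $\mathbf q_k$, as claimed in Section 3.1.

*Proof of the lower bound in Theorem 3.* Put $\Phi=\min\{n,\kappa^2,\kappa+\kappa/\lambda\}$. If $\Phi\le10^4\kappa$, then Lemma 15 gives a dataset with

$$\tau_\lambda(\mathcal D)\ge\frac{\min\{n,\kappa\}}2\ge\frac\Phi{2\cdot10^4}.$$

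Otherwise, let $N$ be the power of two in $(\Phi/10^4,\ \Phi/5000]$. Then $\kappa\le N\le\kappa^2/5000$ and $N+1\le n$. Also $\kappa/\lambda\ge\Phi-\kappa\ge10N$. Theorem 5 applies, and gives a dataset in $\mathbb R^n$ with

$$\tau_\lambda(\mathcal D)>\frac N{48}>\frac\Phi{48\cdot10^4}.\qquad\square$$
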